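\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tC}{\widetilde{C}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bl}{\bm{\lambda}}
\newcommand{\bo}{\bm{\omega}}
\newcommand{\bphi}{\bm{\phi}}
\newcommand{\brho}{\bm{\rho}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bh}{\bm{h}}
\newcommand{\0}{\bm{0}}
\newcommand{\bn}{\bar{\nabla}}
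\DeclareMathOperator{\cov}{cov}

\title{A Short Proof of Random Scaling Inference for\\ Constrained Stochastic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random scaling produces confidence intervals from the iterates of an online algorithm without estimating a covariance matrix. Du, Zhu, Wu, and Na justified it for equality-constrained problems solved by Adaptive Inexact Stochastic Sequential Quadratic Programming (AI-SSQP). They proved asymptotic normality of the averaged iterates, a functional central limit theorem, and a pivotal limit for the studentized error. We give a short, self-contained proof of all three results, for their full range of stepsizes and under their $(2+\delta)$-moment condition. One drift inequality and one summation by parts show that the partial sums of the errors are almost surely within $o(\sqrt t)$ of an i.i.d.\ random walk. Donsker's theorem then applies. The proof needs no products of iteration matrices, no maximal inequality for weighted noise sums, no stopping times, and no martingale central limit theorem. It also gives a polynomial rate for the remainder and removes a moment assumption on the sketching matrices.
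\end{abstract}

\section{Introduction}\label{sec:1}

This paper concerns inference for the equality-constrained problem
\begin{equation}\label{eq:problem}
\min_{\bx\in\R^d}\; f(\bx)=\E_{\xi\sim\mathcal P}[F(\bx;\xi)]\quad\text{s.t.}\quad c(\bx)=\0,
\end{equation}
where the objective is observed through a stream of samples and $c:\R^d\to\R^m$ is known. The target is a local primal-dual solution $(\bx^\star,\bl^\star)$, which is a stationary point of the Lagrangian $\cL(\bx,\bl)=f(\bx)+\bl^\top c(\bx)$.

The AI-SSQP method of \citet{Na2025} generates iterates $(\bx_t,\bl_t)$ by sketched Newton steps of random length. Write $\bo_t=(\bx_t-\bx^\star,\bl_t-\bl^\star)$ for the error and $\bar\bo_t=t^{-1}\sum_{i<t}\bo_i$ for its average. The main theorem of \citet{Du2025} states that, in every nondegenerate direction $\bw$,
\begin{equation}\label{eq:pivot}
\frac{\sqrt t\,\bw^\top\bar\bo_t}{\sqrt{\bw^\top V_t\bw}}\stackrel{d}{\longrightarrow}
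\frac{W_1(1)}{\sqrt{\int_0^1(W_1(r)-rW_1(1))^2\,dr}},
\qquad
V_t=\frac1{t^2}\sum_{i=1}^t i^2(\bar\bo_i-\bar\bo_t)(\bar\bo_i-\bar\bo_t)^\top,
\end{equation}
where $W_1$ is a standard Brownian motion. The unknown solution cancels from $V_t$, so \eqref{eq:pivot} yields confidence intervals.

The difficulty lies in the functional central limit theorem (FCLT) behind \eqref{eq:pivot}. \citet{Du2025} unroll the recursion into products of matrices and split the partial sum process into six terms. They bound the matrix weights by a lemma of \citet{Polyak1992}. One term is not a martingale, because its weights depend on the endpoint of the sum, and it requires a maximal estimate from \citet{Li2023}. The nonlinear terms are treated by mean-square bounds for a stopped process. The leading term is treated by a martingale FCLT, with the limits of the Hessian estimate and of the conditional covariance taken from \citet{Na2025}.

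Our proof does not unroll the recursion. Let $\beta_t\asymp t^{-\beta}$ be the nominal stepsize and let $\bu_t=(\bo_{t+1}-\bo_t)/\beta_t$. Linearizing one step gives $\bu_t=-A\bo_t+A\bphi_t+\brho_t$, where $A$ is positive definite, the $\bphi_t$ are i.i.d., and $\brho_t$ is a remainder. Hence
\begin{equation}\label{eq:identity}
A\sum_{i<t}(\bo_i-\bphi_i)=\sum_{i<t}\brho_i-\sum_{i<t}\bu_i .
\end{equation}
Both sums on the right are controlled by the single function
\[
X_t=\|\bo_t\|^p/\beta_t^{1+p/2},\qquad p=2+\delta,
\]
whose conditional drift is at most a constant minus a multiple of $\|\bo_t/\sqrt{\beta_t}\|^p$. The negative term shows that $\|\bo_t\|$ is essentially of order $\sqrt{\beta_t}$ on average, which bounds $\sum\brho_i$. The same inequality shows that $X_t$ grows essentially at most linearly. For $p>2$ this makes $\bo_t/\beta_t=o(\sqrt t)$, and $\sum\bu_i$ is then bounded by summation by parts. The argument simplifies the earlier one in four ways.

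\smallskip
\noindent\textbf{(i)} Identity \eqref{eq:identity} has no endpoint-dependent weights, and our bound on it is almost sure. Uniformity over the endpoint is therefore automatic, and the lemmas of \citet{Polyak1992} and \citet{Li2023} are not needed.

\smallskip
\noindent\textbf{(ii)} The drift inequality may have a constant that depends on the sample path, so no process has to be stopped.

\smallskip
\noindent\textbf{(iii)} The leading term is i.i.d., so there is no Lindeberg condition or conditional covariance limit to verify.

\smallskip
\noindent\textbf{(iv)} The sketching solver is handled by a deterministic perturbation bound, which makes the assumption $\E[\|S\|\|S^\dagger\|]<\infty$ on the sketch $S$ unnecessary.

\smallskip
Beyond basic facts about weak convergence, we quote only the Robbins--Siegmund theorem and Donsker's theorem. Both are stated in Appendix~\ref{app:A}.

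\medskip
\noindent\textbf{Related work on averaging and random scaling.}
The statistic in \eqref{eq:pivot} comes from \citet{Kiefer2000} and was brought to stochastic gradient descent by \citet{Lee2022}. Among proofs of the underlying FCLT, \citet{Li2023} isolate and bound the endpoint-dependent term, while \citet{Wei2023} check tightness through maximal moment bounds. Random scaling has recently been extended to accelerated sketching for unconstrained problems \citep{Du2026} and to derivative-free constrained optimization \citep{Ye2026}.

The individual tools we use are known. Summation by parts is a standard way to study the averaged iterate at a single time; see \citet{Pelletier2000} and \citet{Moulines2011}, and, for preconditioned methods, \citet{Boyer2023} and \citet{An2026}. Higher powers of the error are studied by \citet{Cenac2013} and \citet{Gadat2023}, and \citet{Nguyen2026} match the power of a Lyapunov function to the moments of the noise. Rates are derived from the Robbins--Siegmund theorem by, among others, \citet{Karandikar2023}. The projector identity in Lemma~\ref{lem:matrices} is classical \citep{Stewart1977}.

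The result closest to our almost-sure expansion is that of \citet{Xie2024}, who treat stochastic approximation without preconditioning through the Polyak--Juditsky decomposition. With $p$ moments, their remainder for the partial sum contains a term of order $t^{\beta/2+1/p}$, up to logarithms. For $\beta>1/2$, this is negligible only if $p>4$. The function $X_t$ gives the exponent $\beta/2+(1-\beta)/p$, which is below $1/2$ for all $p>2$ and $\beta<1$. This gain is what lets an almost-sure argument reach the full theorem of \citet{Du2025}.

\subsection{Organization and notation}

Section~\ref{sec:2} describes the algorithm. Section~\ref{sec:3} states the assumptions, the expansion, and asymptotic normality. Section~\ref{sec:4} states the FCLT and the pivotal limit, and Section~\ref{sec:5} concludes. The appendices contain the proofs.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\dagger$ for the pseudoinverse, and $W_k$ for standard $k$-dimensional Brownian motion. The constraint Jacobian is $G=\nabla c\in\R^{m\times d}$. A subscript $t$ or a superscript $\star$ on a function means evaluation at the iterate or at the solution. The $\sigma$-algebra $\cF_{t-1}$ records everything before iteration $t$, and $\E_t=\E[\,\cdot\mid\cF_{t-1}]$.

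The symbols $O$ and $o$ are meant almost surely, with finite constants that may depend on the sample path. We write $\tO(t^a)$ for a quantity that is $O(t^{a+\epsilon})$ for every $\epsilon>0$. The symbol $\lesssim$ is reserved for inequalities whose constant is deterministic and independent of $t$.

\section{Adaptive Inexact Stochastic Sequential Quadratic Programming}\label{sec:2}

We recall the method in the form used by \citet{Du2025}. Iteration $t$ draws a sample $\xi_t\sim\mathcal P$ and $\tau\ge1$ copies $S_{t,0},\dots,S_{t,\tau-1}$ of a random matrix $S\in\R^{(d+m)\times q}$. These are independent of one another and of $\cF_{t-1}$.

\medskip
\noindent$\bullet$ \textbf{Step 1: Form the Newton system.} With $\bar H_t=\nabla^2F(\bx_t;\xi_t)$, set
\begin{gather*}
B_t=\frac1t\sum_{i<t}\Big(\bar H_i+\sum_{j=1}^m[\bl_i]_j\nabla^2c_j(\bx_i)\Big)+\Delta_t,\\
K_t=\begin{pmatrix}B_t&G_t^\top\\G_t&\0\end{pmatrix},\qquad
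\bn\cL_t=\begin{pmatrix}\nabla F(\bx_t;\xi_t)+G_t^\top\bl_t\\c_t\end{pmatrix}.
\end{gather*}
Here $B_0$ is an input, and $\Delta_t$ is a symmetric $\cF_{t-1}$-measurable regularizer that makes $B_t$ positive definite on $\ker G_t$ when the average is not. We write $\widehat K_t$ for $K_t$ with $\Delta_t$ omitted.

\medskip
\noindent$\bullet$ \textbf{Step 2: Sketch and project.} Starting from $\bz_{t,0}=\0$, apply the solver of \citet{Gower2015}:
\begin{equation}\label{eq:sketch}
\bz_{t,j+1}=\bz_{t,j}-K_tS_{t,j}(S_{t,j}^\top K_t^2S_{t,j})^\dagger S_{t,j}^\top(K_t\bz_{t,j}+\bn\cL_t),\qquad 0\le j<\tau.
\end{equation}
For a symmetric invertible $K$, let $\Pi(K,S)=KS(S^\top K^2S)^\dagger S^\top K$ be the orthogonal projector onto the range of $KS$, and put
\[
\tC_t(K)=\big(I-\Pi(K,S_{t,\tau-1})\big)\cdots\big(I-\Pi(K,S_{t,0})\big),\qquad P_t(K)=\big(I-\tC_t(K)\big)K^{-1}.
\]
Each step of \eqref{eq:sketch} multiplies $\bz_{t,j}+K_t^{-1}\bn\cL_t$ by $I-\Pi(K_t,S_{t,j})$. Hence $\bz_{t,\tau}=-P_t(K_t)\bn\cL_t$. The exact solver is the case $S=I$.

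\medskip
\noindent$\bullet$ \textbf{Step 3: Move with a random stepsize.} Choose any $\cF_t$-measurable $\bar\alpha_t\in[\beta_t,\beta_t+\chi_t]$, where $\beta_t$ and $\chi_t$ are deterministic, and set
\begin{equation}\label{eq:update}
(\bx_{t+1},\bl_{t+1})=(\bx_t,\bl_t)+\bar\alpha_t\bz_{t,\tau}=(\bx_t,\bl_t)-\bar\alpha_tP_t(K_t)\bn\cL_t .
\end{equation}
The stepsize may depend on the current sample and sketches.

\section{Asymptotic Linearity and Normality of Averaged AI-SSQP}\label{sec:3}

\subsection{Assumptions}\label{sec:3.1}

The three assumptions below are those of \citet[Section 3.1]{Du2025}, with their bound on $\E[\|S\|\|S^\dagger\|]$ deleted. All constants in them are positive and deterministic.

\begin{assumption}\label{ass:1}
The iterates stay in a compact convex set $\cX\times\Lambda$. On this set, $f$ and $c$ are twice continuously differentiable and $\nabla^2\cL$ is $\Upsilon_L$-Lipschitz. For all $t$, we have $G_tG_t^\top\succeq\gamma_GI$, $\|B_t\|\le\Upsilon_B$, and $\bx^\top B_t\bx\ge\gamma_{RH}\|\bx\|^2$ on $\ker G_t$.
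\end{assumption}

\begin{assumption}\label{ass:2}
For all $t$, we have $\E_t\nabla F(\bx_t;\xi_t)=\nabla f_t$, $\E_t\bar H_t=\nabla^2f_t$, and
\[
\E_t\|\nabla F(\bx_t;\xi_t)-\nabla f_t\|^{2+\delta}\le\Upsilon_m .
\]
Moreover, $H(\xi)=\sup_{\bx\in\cX}\|\nabla^2F(\bx;\xi)\|$ satisfies $\E H(\xi)^2\le\Upsilon_m$.
\end{assumption}

\begin{assumption}\label{ass:3}
For all $t$, we have $\E_S\,\Pi(K_t,S)\succeq\gamma_SI$, where $\E_S$ integrates over $S$ only.
\end{assumption}

The theorems of \citet{Du2025} are local, and we work in their local setting throughout. First, $(\bx_t,\bl_t)$ is assumed to converge almost surely to a regular solution $(\bx^\star,\bl^\star)$. This means that $\nabla\cL^\star=\0$, that $G^\star$ has full row rank, and that $\nabla_{\bx}^2\cL^\star$ is positive definite on $\ker G^\star$. Second, the regularizer is switched off once it is no longer needed: on paths where $\widehat K_t\to K^\star:=\nabla^2\cL^\star$, we have $\Delta_t=\0$ for all large $t$. The convergence of $\widehat K_t$ is proved in Lemma~\ref{lem:matrices}.

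\begin{remark}\label{rem:reg}
\citet{Du2025} assume the first point at the end of their Section~3.1. They treat the second as a property of the algorithm, and use it when their Lemma~A.2(a) asserts that $\Delta_t=\0$ for large $t$. It holds, for example, if one regularizes only when the bounds on $B_t$ in Assumption~\ref{ass:1} would fail, and $\nabla_{\bx}^2\cL^\star$ meets those bounds strictly. We spell it out because their covariance formula can fail for a regularizer that stays active; Appendix~\ref{app:example} gives an example.
\end{remark}

The matrices $K_t$ are invertible. Indeed, $K_t(\bx,\bl)=\0$ gives $G_t\bx=\0$ and $\bx^\top B_t\bx=0$, so $\bx=\0$, and then $G_t^\top\bl=\0$ gives $\bl=\0$. The same argument applies to $K^\star$.

\subsection{Asymptotic linearity and normality}

The leading term is obtained by evaluating one step of the algorithm at the solution, with the same sample and sketches. Define
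\[
\bg_t^\star=\big(\nabla F(\bx^\star;\xi_t)+(G^\star)^\top\bl^\star,\ \0\big),\qquad
A=I-\E\tC_0(K^\star),\qquad
\bphi_t=-A^{-1}P_t(K^\star)\bg_t^\star .
\]
Lemma~\ref{lem:matrices} shows that $A$ is symmetric positive definite and that $\bg_t^\star$ is centered and square integrable. The $\bphi_t$ are therefore i.i.d.\ and centered. Since the sample is independent of the sketches, their covariance is
\begin{equation}\label{eq:cov}
\bar\Xi^\star=A^{-1}\E\big[(I-\tC_0(K^\star))\,\Xi^\star\,(I-\tC_0(K^\star))^\top\big]A^{-1},\qquad
\Xi^\star=(K^\star)^{-1}\cov(\bg_0^\star)(K^\star)^{-1}.
\end{equation}
This is the limiting covariance of \citet{Du2025}, who write $I-C^\star$ for $A$.

\begin{theorem}[Asymptotic linearity and normality]\label{thm:linear}
In the setting of Section~\ref{sec:3.1}, let $\tau\ge1$, $\beta_t=c_\beta/(t+1)^\beta$, and $\chi_t=c_\chi/(t+1)^\chi$, where $c_\beta,c_\chi>0$, $\beta\in(1/2,1)$, and $\chi>\beta+1/2$. Then, almost surely,
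\begin{equation}\label{eq:linear}
\sum_{i<t}\bo_i=\sum_{i<t}\bphi_i+\tO(t^\sigma),\qquad
\sigma=\max\Big\{1-\beta,\ \ 1+\beta-\chi,\ \ \frac\beta2+\frac{1-\beta}{2+\delta}\Big\}<\frac12 .
\end{equation}
In particular, $\sqrt t\,\bar\bo_t\stackrel{d}{\longrightarrow}\mathcal N(\0,\bar\Xi^\star)$.
\end{theorem}

The last assertion is the normality theorem of \citet{Du2025}. The three entries of $\sigma$ come from linearization, from the random stepsize, and from summation by parts. Their statement also requires $\tau$ to exceed a threshold that ensures global convergence. That threshold plays no role in the local argument.

\section{Online Statistical Inference}\label{sec:4}

Because \eqref{eq:linear} holds along almost every path, it controls all the partial sums simultaneously. The two inference theorems of \citet{Du2025} follow from it.

\begin{theorem}\label{thm:fclt}
With the hypotheses of Theorem~\ref{thm:linear},
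\[
\frac1{\sqrt t}\sum_{i<\lfloor rt\rfloor}\bo_i\Longrightarrow(\bar\Xi^\star)^{1/2}W_{d+m}(r),\qquad r\in[0,1].
\]
\end{theorem}

The convergence is in the Skorokhod space $D([0,1],\R^{d+m})$. Since the limit is continuous, it is equivalent to weak convergence of the linearly interpolated paths in the uniform norm.

\begin{theorem}\label{thm:pivot}
Suppose in addition that $\cov(\nabla F(\bx^\star;\xi))\succ0$. Then \eqref{eq:pivot} holds for every $\bw\in\R^{d+m}$ outside the subspace $\{((G^\star)^\top\bm b,\0):\bm b\in\R^m\}$.
\end{theorem}

The limit in \eqref{eq:pivot} has a symmetric continuous distribution, because $W_1(1)$ is independent of the Brownian bridge. Let $U$ be its $(1-\alpha/2)$-quantile, and let $(\bar\bx_t,\bar\bl_t)$ be the averaged iterate. Then the interval $\bw^\top(\bar\bx_t,\bar\bl_t)\pm U\sqrt{\bw^\top V_t\bw/t}$ covers $\bw^\top(\bx^\star,\bl^\star)$ with probability tending to $1-\alpha$.

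\section{Conclusion and Future Work}\label{sec:5}

The normality theorem, the FCLT, and the pivotal limit for AI-SSQP all follow from the expansion \eqref{eq:linear}. Its proof uses the $(2+\delta)$-moment only in a drift inequality. That step, Lemma~\ref{lem:key}, does not refer to constraints or sketching, so it may also shorten the analysis of accelerated and derivative-free variants. We have not tried to optimize the exponent $\sigma$.

\appendix
\numberwithin{equation}{section}

\section{Preparation Lemmas and Preliminaries}\label{app:A}

We quote the following two theorems.

\smallskip
\noindent$\bullet$ \textbf{Robbins--Siegmund} \citep[Theorem 1]{Robbins1971}. Let $X_t,Y_t,Z_t\ge0$ be integrable and $\cF_{t-1}$-measurable, with
\begin{equation}\label{eq:RS}
\E_tX_{t+1}\le X_t-Y_t+Z_t .
\end{equation}
If $\sum_tZ_t<\infty$ almost surely, then almost surely $X_t$ has a finite limit and $\sum_tY_t<\infty$.

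\smallskip
\noindent$\bullet$ \textbf{Donsker} \citep[Theorem 4.3.5]{Whitt2002}. If $\bphi_i\in\R^k$ are i.i.d.\ and centered with finite covariance $\Sigma$, then $t^{-1/2}\sum_{i<\lfloor rt\rfloor}\bphi_i\Rightarrow\Sigma^{1/2}W_k(r)$ in $D([0,1],\R^k)$.

\smallskip
We also use an elementary rule for weighted sums. If $b_i\ge0$ and $\sum_{i\le t}b_i=\tO(t^a)$ with $a\ge0$, then
\begin{equation}\label{eq:dyadic}
\sum_{i=1}^ti^{-s}b_i=\tO(t^{a-s})\quad(0\le s\le a),\qquad\qquad\sum_{i\ge1}i^{-s}b_i<\infty\quad(s>a).
\end{equation}
This holds because the block $2^k\le i<2^{k+1}$ contributes $O(2^{k(a-s+\epsilon)})$.

\begin{lemma}\label{lem:growth}
Let $a\ge0$.

\noindent\textup{(a)} If $X_t,Y_t,Z_t$ are as in \eqref{eq:RS} and $\sum_{i\le t}Z_i=\tO(t^a)$, then $X_t+\sum_{i\le t}Y_i=\tO(t^a)$.

\noindent\textup{(b)} If the vectors $\brho_t$ are square integrable and $\cF_t$-measurable, and $\sum_{i\le t}\E_i\|\brho_i\|^2=\tO(t^a)$, then $\sum_{i<t}(\brho_i-\E_i\brho_i)=\tO(t^{a/2})$.
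\end{lemma}

\begin{proof}
(a) Fix $s>a$. Since $t^{-s}$ decreases, $(t^{-s}X_t,t^{-s}Y_t,t^{-s}Z_t)$ also satisfies \eqref{eq:RS}, and $\sum t^{-s}Z_t<\infty$ by \eqref{eq:dyadic}. Hence $X_t=O(t^s)$ and $\sum_{i=1}^tY_i\le t^s\sum_{i\ge1}i^{-s}Y_i=O(t^s)$.

(b) Apply (a) with $X_t=\|\sum_{i<t}(\brho_i-\E_i\brho_i)\|^2$, $Y_t=0$, and $Z_t=\E_t\|\brho_t\|^2$.
\end{proof}

The next two lemmas contain everything that is specific to AI-SSQP. They assume the hypotheses of Theorem~\ref{thm:linear} and use the notation
\[
p=2+\delta,\qquad e_t=\|K_t-K^\star\|+\|\bo_t\|,\qquad\kappa_t=\chi_t/\beta_t .
\]
Let $\mathcal U$ be the set of symmetric $K$ with $\|K-K^\star\|\le1/(2\|(K^\star)^{-1}\|)$. On this set, $\|K^{-1}\|\le2\|(K^\star)^{-1}\|$.

\begin{lemma}\label{lem:matrices}
\textup{(a)} We have $e_t^2=O\big(\|\bo_t\|^2+t^{-1}\sum_{i<t}\|\bo_i\|^2\big)+\tO(t^{-1})$. In particular, $e_t\to0$.

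\noindent\textup{(b)} For $K\in\mathcal U$ and all values of the sketches, $\|P_t(K)\|\lesssim1$ and $\|P_t(K)-P_t(K^\star)\|\lesssim\|K-K^\star\|$. The matrix $A$ is symmetric, and $A\succeq\gamma_SI$.

\noindent\textup{(c)} We have $\|\bn\cL_t-\bg_t^\star\|\lesssim(1+H(\xi_t))\|\bo_t\|$, and $\bg_t^\star$ is centered and square integrable.
\end{lemma}

\begin{proof}
(a) Lemma~\ref{lem:growth}(b), applied entrywise with $a=1$, gives $\sum_{i<t}(\bar H_i-\nabla^2f_i)=\tO(t^{1/2})$. Both $\nabla_{\bx}^2\cL$ and $G$ are blocks of $\nabla^2\cL$, so they are $\Upsilon_L$-Lipschitz. Therefore
\[
\|\widehat K_t-K^\star\|\le\tO(t^{-1/2})+\frac{\Upsilon_L}t\sum_{i<t}\|\bo_i\|+\Upsilon_L\|\bo_t\|\longrightarrow0 .
\]
Thus $K_t=\widehat K_t$ for large $t$. Squaring and applying the Cauchy--Schwarz inequality proves (a).

(b) Let $\Pi=\Pi(K,S)$ and $\Pi^\star=\Pi(K^\star,S)$. The matrix $K^\star K^{-1}$ maps the range of $\Pi$ onto the range of $\Pi^\star$, so
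\[
(I-\Pi^\star)\Pi=(I-\Pi^\star)(K-K^\star)K^{-1}\Pi .
\]
The same holds with $K$ and $K^\star$ exchanged. Since $\Pi-\Pi^\star=(I-\Pi^\star)\Pi-[(I-\Pi)\Pi^\star]^\top$, we obtain
\begin{equation}\label{eq:proj}
\|\Pi-\Pi^\star\|\le\big(\|K^{-1}\|+\|(K^\star)^{-1}\|\big)\|K-K^\star\|\qquad\text{for every }S.
\end{equation}
Each factor of $\tC_t(K)$ has norm at most one. Replacing the factors one at a time gives $\|\tC_t(K)-\tC_t(K^\star)\|\lesssim\|K-K^\star\|$. Also $K^{-1}-(K^\star)^{-1}=K^{-1}(K^\star-K)(K^\star)^{-1}$, and the bounds on $P_t$ follow.

By (a) and \eqref{eq:proj}, Assumption~\ref{ass:3} passes to the limit, so $\gamma_SI\preceq\E\Pi^\star\preceq I$. Independence of the sketches then gives $A=I-(I-\E\Pi^\star)^\tau\succeq\gamma_SI$.

(c) The bound holds because $\nabla F(\cdot;\xi)$ is $H(\xi)$-Lipschitz on $\cX$, while $G(\bx)^\top\bl$ and $c(\bx)$ are Lipschitz on $\cX\times\Lambda$. Since $\bn\cL_t$ is square integrable, so is $\bg_t^\star$. Taking $\E_t$ gives $\|\nabla\cL_t-\E\bg_0^\star\|\lesssim\|\bo_t\|$. Letting $t\to\infty$ shows that $\E\bg_0^\star=\nabla\cL^\star=\0$.
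\end{proof}

\begin{lemma}\label{lem:step}
Let $\bu_t=(\bo_{t+1}-\bo_t)/\beta_t$ and $\brho_t=\bu_t+A\bo_t-A\bphi_t$. Then
\[
\E_t\|\bu_t\|^p=O(1),\qquad\|\E_t\brho_t\|=O(e_t\|\bo_t\|+\kappa_t),\qquad\E_t\|\brho_t\|^2=O(e_t^2+\kappa_t^2).
\]
\end{lemma}

\begin{proof}
We work on the event $\{K_t\in\mathcal U\}\in\cF_{t-1}$, which almost surely occurs for all large $t$. Write $P=P_t(K_t)$ and $P^\star=P_t(K^\star)$. By \eqref{eq:update}, $\bu_t=-(\bar\alpha_t/\beta_t)P\bn\cL_t$, where $|\bar\alpha_t/\beta_t-1|\le\kappa_t\lesssim1$. Assumptions~\ref{ass:1} and~\ref{ass:2} give $\E_t\|\bn\cL_t\|^p\lesssim1$, which proves the first bound. Next,
\[
\brho_t=(1-\bar\alpha_t/\beta_t)P\bn\cL_t+(P^\star-P)\bn\cL_t+\big\{A\bo_t-P^\star(\bn\cL_t-\bg_t^\star)\big\}.
\]
By Lemma~\ref{lem:matrices}(b,c), the conditional $L^2$ norms of the three terms are at most constant multiples of $\kappa_t$, $\|K_t-K^\star\|$, and $\|\bo_t\|$. This proves the third bound, and it also bounds the conditional mean of the first term.

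The sample is independent of the sketches, and $\E_tP^\star=A(K^\star)^{-1}$. The conditional means of the other two terms are therefore
\[
\E_t[P^\star-P]\,\nabla\cL_t\qquad\text{and}\qquad A(K^\star)^{-1}(K^\star\bo_t-\nabla\cL_t).
\]
Assumption~\ref{ass:1} gives $\|\nabla\cL_t\|\lesssim\|\bo_t\|$ and $\|K^\star\bo_t-\nabla\cL_t\|\lesssim\|\bo_t\|^2$. Both means thus have norm $\lesssim e_t\|\bo_t\|$.
\end{proof}

\section{Proofs of Main Theorems}\label{app:B}

\subsection{Proof of Theorem \ref{thm:linear}}

The main step is the following lemma, which is proved in Appendix~\ref{app:key}.

\begin{lemma}\label{lem:key}
Let $\beta_t=c_\beta/(t+1)^\beta$ with $c_\beta>0$ and $0<\beta<1$. Let $\bo_t$ be any bounded $\cF_{t-1}$-measurable random vectors, and put $\bu_t=(\bo_{t+1}-\bo_t)/\beta_t$. Suppose that, for some constants $p>2$ and $\gamma>0$,
\begin{equation}\label{eq:drift}
\E_t\|\bu_t\|^p=O(1),\qquad\langle\bo_t,\E_t\bu_t\rangle\le-\gamma\|\bo_t\|^2+O(\beta_t).
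\end{equation}
Then
\[
\sum_{i\le t}\|\bo_i\|^2=\tO(t^{1-\beta}),\qquad\sum_{i<t}\bu_i=\tO\big(t^{\beta/2+(1-\beta)/p}\big).
\]
\end{lemma}

We bound the two sums on the right of \eqref{eq:identity}.

\medskip
\noindent$\bullet$ \textbf{The sum of the $\bu_i$.} We have $\E_t\bu_t=-A\bo_t+\E_t\brho_t$, $e_t\to0$, and $\kappa_t=o(t^{-1/2})=o(\sqrt{\beta_t})$. Lemmas~\ref{lem:matrices}(b) and~\ref{lem:step} give
\[
\langle\bo_t,\E_t\bu_t\rangle\le-\gamma_S\|\bo_t\|^2+o\big(\|\bo_t\|^2+\beta_t\big).
\]
So \eqref{eq:drift} holds with $p=2+\delta$ and $\gamma=\gamma_S/2$, and Lemma~\ref{lem:key} gives $\sum_{i<t}\bu_i=\tO(t^\sigma)$.

\medskip
\noindent$\bullet$ \textbf{The sum of the $\brho_i$.} Lemmas~\ref{lem:matrices}(a) and~\ref{lem:key} give $e_t^2=O(\|\bo_t\|^2)+\tO(t^{-\beta})$, and hence $\sum_{i\le t}e_i^2=\tO(t^{1-\beta})$. Also $\kappa_t=O(t^{\beta-\chi})=O(t^{\sigma-1})$. By Lemma~\ref{lem:step},
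\[
\sum_{i\le t}\big(\|\E_i\brho_i\|+\E_i\|\brho_i\|^2\big)=O\Big(\sum_{i\le t}(e_i^2+\kappa_i)\Big)=\tO(t^\sigma).
\]
Each $\brho_i$ is square integrable, since $\bu_i$ and $\bo_i$ are bounded for fixed $i$. Lemma~\ref{lem:growth}(b) therefore gives
\[
\sum_{i<t}\brho_i=\sum_{i<t}\E_i\brho_i+\tO(t^{\sigma/2})=\tO(t^\sigma).
\]

Since $A$ is invertible, \eqref{eq:identity} proves \eqref{eq:linear}. Normality follows from the central limit theorem for the i.i.d.\ vectors $\bphi_i$.\qed

\subsection{Proof of Theorem \ref{thm:fclt}}

By \eqref{eq:linear}, almost surely,
\[
\max_{n\le t}\frac1{\sqrt t}\Big\|\sum_{i<n}(\bo_i-\bphi_i)\Big\|=\tO(t^{\sigma-1/2})\longrightarrow0 .
\]
Donsker's theorem for the $\bphi_i$ and Slutsky's lemma give the result.\qed

\subsection{Proof of Theorem \ref{thm:pivot}}

We first check that $s^2=\bw^\top\bar\Xi^\star\bw$ is positive. Write $(K^\star)^{-1}\bw=(\bm a,\bm b)$. Then $\bm a\ne\0$, since otherwise $\bw=((G^\star)^\top\bm b,\0)$. Because $\E[\bphi_0\mid\xi_0]=-(K^\star)^{-1}\bg_0^\star$, Jensen's inequality gives
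\[
s^2=\E(\bw^\top\bphi_0)^2\ge\E\big(\bw^\top(K^\star)^{-1}\bg_0^\star\big)^2=\bm a^\top\cov(\nabla F(\bx^\star;\xi))\,\bm a>0 .
\]

The rest is the usual continuous mapping argument \citep{Kiefer2000,Lee2022}. Let $\Phi_t(r)=t^{-1/2}\sum_{i<\lfloor rt\rfloor}\bw^\top\bo_i$, so that $\Phi_t\Rightarrow sW_1$ by Theorem~\ref{thm:fclt}. The numerator in \eqref{eq:pivot} is $\Phi_t(1)$, and
\[
\bw^\top V_t\bw=\frac1t\sum_{i=1}^t\Big(\Phi_t\big(\tfrac it\big)-\tfrac it\Phi_t(1)\Big)^2=\int_0^1\Big(\Phi_t(r)-\tfrac{\lfloor rt\rfloor}t\Phi_t(1)\Big)^2dr .
\]
The second equality holds because the summand vanishes at $i=0$ and $i=t$. Let $N(\Phi)$ be the $L^2[0,1]$ norm of $r\mapsto\Phi(r)-r\Phi(1)$. Then $\sqrt{\bw^\top V_t\bw}$ differs from $N(\Phi_t)$ by at most $|\Phi_t(1)|/t$. The map $\Phi\mapsto(\Phi(1),N(\Phi))$ is continuous at every continuous path, so
\[
\Big(\Phi_t(1),\sqrt{\bw^\top V_t\bw}\Big)\stackrel d\longrightarrow s\,\big(W_1(1),N(W_1)\big).
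\]
Since $s>0$ and $N(W_1)>0$ almost surely, taking the ratio proves \eqref{eq:pivot}.\qed

\section{Proofs of Technical Results}

\subsection{Proof of Lemma \ref{lem:key}}\label{app:key}

Put $\bv_t=\bo_t/\sqrt{\beta_t}$, $\bh_t=\sqrt{\beta_t}\,\bu_t$, and $X_t=\|\bv_t\|^p/\beta_t$. The Hessian of $\|\cdot\|^p$ at $\bv$ has norm $p(p-1)\|\bv\|^{p-2}$. Taylor's formula therefore gives a constant $c_p$ such that, for all $\bv$ and $\bh$,
\[
\|\bv+\bh\|^p\le\|\bv\|^p+p\|\bv\|^{p-2}\langle\bv,\bh\rangle+c_p\big(\|\bv\|^{p-2}\|\bh\|^2+\|\bh\|^p\big).
\]
By \eqref{eq:drift}, $\langle\bv_t,\E_t\bh_t\rangle\le-\gamma\beta_t\|\bv_t\|^2+O(\beta_t)$, and both $\E_t\|\bh_t\|^2$ and $\E_t\|\bh_t\|^p$ are $O(\beta_t)$. Taking $\E_t$ in Taylor's inequality and then inserting these bounds gives
\[
\E_t\|\bv_t+\bh_t\|^p\le(1-p\gamma\beta_t)\|\bv_t\|^p+O(\beta_t)\big(\|\bv_t\|^{p-2}+1\big).
\]
Now $X_{t+1}=(\beta_t/\beta_{t+1})^{1+p/2}\,\|\bv_t+\bh_t\|^p/\beta_t$. The first factor is $1+O(1/t)=1+o(\beta_t)$, because $\beta<1$. Hence
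\begin{equation}\label{eq:main}
\E_tX_{t+1}-X_t+\gamma\|\bv_t\|^p\le-\big((p-1)\gamma-o(1)\big)\|\bv_t\|^p+O(1)\big(\|\bv_t\|^{p-2}+1\big).
\end{equation}
On almost every path the right side is bounded above in $t$, since $\sup_{y\ge0}\{-\gamma y^p+C(y^{p-2}+1)\}$ is finite for every $C$.

Let $Z_t$ be the positive part of the \emph{left} side of \eqref{eq:main}. It is integrable and $\cF_{t-1}$-measurable, and $Z_t=O(1)$. Inequality \eqref{eq:RS} holds for every $t$ with $Y_t=\gamma\|\bv_t\|^p$. Lemma~\ref{lem:growth}(a) with $a=1$ gives
\begin{equation}\label{eq:energy}
X_t=\tO(t),\qquad\sum_{i\le t}\|\bv_i\|^p=\tO(t).
\end{equation}
Both $\|\bv_i\|$ and $\|\bv_i\|^2$ are at most $1+\|\bv_i\|^p$, so their partial sums are also $\tO(t)$. By \eqref{eq:dyadic},
\[
\sum_{i\le t}\|\bo_i\|^2=\sum_{i\le t}\beta_i\|\bv_i\|^2=\tO(t^{1-\beta}),
\]
which is the first claim. For the second, sum by parts:
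\[
\sum_{i<t}\bu_i=\frac{\bo_t}{\beta_{t-1}}-\frac{\bo_0}{\beta_0}-\sum_{i=1}^{t-1}\Big(\frac1{\beta_i}-\frac1{\beta_{i-1}}\Big)\bo_i .
\]
By \eqref{eq:energy}, the first term has norm at most $\beta_t^{-1/2}(\beta_tX_t)^{1/p}=\tO(t^{\beta/2+(1-\beta)/p})$. The $i$-th term of the last sum is $O(i^{\beta/2-1}\|\bv_i\|)$, so that sum is $\tO(t^{\beta/2})$ by \eqref{eq:dyadic}.\qed

\subsection{The example in Remark \ref{rem:reg}}\label{app:example}

This example is not used in the proofs above. Take $d=2$, $c(\bx)=[\bx]_2$, and $F(\bx;\xi)=\|\bx\|^2/2-\xi[\bx]_1$, with $\xi$ uniform on $\{-1,1\}$. Start at the solution $\0$, and use $S=I$, $B_0=I$, and $\bar\alpha_t=\beta_t$ with $c_\beta=1$. Let $\Delta_t$ be $\0$ for even $t$ and $I$ for odd $t$. Only $y_t=[\bx_t]_1$ moves, and
\[
y_{t+1}=y_t+\beta_tb_t(\xi_t-y_t),\qquad b_t=\tfrac34+\tfrac14(-1)^t .
\]
Then $|y_t|\le1$ and Assumptions~\ref{ass:1}--\ref{ass:3} hold. Since $\E_ty_{t+1}^2\le(1-\beta_t/2)y_t^2+\beta_t^2$, the Robbins--Siegmund theorem gives $y_t\to0$.

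Lemma~\ref{lem:key} gives $\sum_{i<t}b_iy_i=\sum_{i<t}b_i\xi_i+o(\sqrt t)$. Also $\sum_{i<t}(-1)^iy_i=O(t^{1-\beta})$, because $|y_{i+1}-y_i|\le2\beta_i$. Thus $t^{-1/2}\sum_{i<t}y_i$ is asymptotically normal with variance $(4/3)^2\cdot5/8=10/9$, whereas \eqref{eq:cov} gives $1$.

\end{document}
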